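# Sharp Error Bounds for Subsampled Particle Training of Latent Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Kuntz and Akyildiz train latent diffusion models with an interacting particle algorithm and bound its long-run error by $O(h^{1/2}+N^{-1/2})$, for step size $h$ and $N$ particles per data point. Their theorem needs full batches, exact gradients and joint strong log-concavity. We remove all three requirements and obtain the sharp rate. Assume Lipschitz gradients and a log-Sobolev inequality for the posteriors. With batch size $b$, parameter step $\eta$ and particle step $\gamma$, the long-run root-mean-square gradient of the objective is $O(\gamma+\sqrt{\eta/(\gamma bN)}+\sqrt{\eta/b})$. Under a Polyak–Łojasiewicz inequality, the same bound holds for the parameter error of the last iterate, and we prove a matching lower bound. In particular, one particle per data point suffices for any accuracy.

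## 1 INTRODUCTION

Interacting Particle Latent Diffusion (IPLD) was introduced by Wang, Kuntz and Akyildiz (2025), henceforth WKA. It fits a latent diffusion model without an encoder. Each of the $M$ data points carries $N$ latent particles, which take Langevin steps while the network weights take gradient steps.

Theorem 3.2 of WKA bounds the parameter error after $T$ steps by $O(h^{1/2}+N^{-1/2})+C\rho^T$. This leaves three gaps. First, the analysed scheme visits every data point and every diffusion level at each step, and WKA name the analysis of practical versions as future work. Second, the bound is small only for large $N$, whereas their image experiments use $N\le10$. Third, their concavity assumption holds only for affine decoders (Proposition 5.1).

**Contributions.**

- **(C1)** We bound the error of the mini-batch, stochastic-gradient algorithm for every $M$, $N$ and $b$, without concavity and with only Lipschitz gradients (Theorem 3.1). The stationarity bound applies to bounded smooth neural networks (Proposition 5.1).
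- **(C2)** In the setting of WKA's theorem, the error improves to $O(h+(MN)^{-1/2})$. With subsampling and $N=1$, the cost of accuracy $\varepsilon$ falls from $\tilde O(M\varepsilon^{-4})$ exact gradients to $\tilde O(\varepsilon^{-3}+M\varepsilon^{-1})$ stochastic ones (Corollaries 3.2 and 3.3).
- **(C3)** The long-run bound is optimal simultaneously in $\eta,\gamma,b,M,N$ and the noise levels (Theorem 3.4).
- **(C4)** The noise scale in WKA's subsampled pseudocode leaves a bias that no choice of $h$ or $N$ removes (Proposition 5.2). The scheme we analyse corrects it.

**Paper structure.** Section 2 fixes the model and the algorithm, and Section 3 states the bounds. Section 4 discusses earlier work, Section 5 gives examples, and Section 6 lists limitations. Complete proofs are in the supplement.

**Notation.** The weights are $\vartheta=(\theta,\phi)\in\mathbb R^d$, the latent space is $\mathbb R^{d_z}$, and $[M]=\{1,\dots,M\}$. We write $|\cdot|$ for the Euclidean norm, $\mathrm{KL}$ for relative entropy and $W_2$ for the Wasserstein-2 distance. The letters $c,C$ denote positive universal constants.

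## 2 PRELIMINARIES

Let $U_m(\vartheta,z)=-\log\tilde p_\vartheta(x^m,z)$, where $\tilde p$ is WKA's tilted joint density. For a decoder $g_\phi$ and denoisers $\epsilon_{\theta,k}$, it equals, up to a constant,

$$U_m=\frac{|x^m-g_\phi(z)|^2}{2\sigma_x^2}+\frac{\bar\alpha_K}{2}|z|^2+\sum_{k=1}^Kc_k\,\mathbb E\big|\epsilon-\epsilon_{\theta,k}(\sqrt{\bar\alpha_k}\,z+\sqrt{1-\bar\alpha_k}\,\epsilon)\big|^2. \tag{1}$$

Here $\epsilon\sim\mathcal N(0,I)$, and the noise schedule fixes $c_k>0$ and $\bar\alpha_k\in(0,1)$. Our theorems concern general $U_m$, and only Proposition 5.1 uses the form (1). Set

$$f_m(\vartheta)=-\log\int e^{-U_m(\vartheta,z)}\,\mathrm dz,\qquad f=\frac1M\sum_{m=1}^Mf_m,\qquad \pi^m_\vartheta=e^{f_m(\vartheta)-U_m(\vartheta,\cdot)}.$$

Thus $-f$ is the tilted log-likelihood $\tilde\ell$ that IPLD aims to maximize. Let $\Pi_\vartheta=\bigotimes_m(\pi^m_\vartheta)^{\otimes N}$.

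### 2.1 The subsampled algorithm

Let $\hat\nabla U_m(\vartheta,z;\omega)$ be a random estimate of $\nabla U_m(\vartheta,z)$. For (1), the seed $\omega$ consists of one level $k$ and one vector $\epsilon$.

At step $t$, draw a uniform subset $\mathcal B_t\subset[M]$ of size $b$, seeds $\omega_t^{m,n}$ and standard Gaussians $W_t^{m,n}$, all independently. Update

$$\begin{aligned}
\vartheta_{t+1}&=\vartheta_t-\frac{\eta}{bN}\sum_{m\in\mathcal B_t}\sum_{n=1}^N\hat\nabla_\vartheta U_m(\vartheta_t,Z_t^{m,n};\omega_t^{m,n}),\\
Z_{t+1}^{m,n}&=Z_t^{m,n}-\gamma\hat\nabla_zU_m(\vartheta_t,Z_t^{m,n};\omega_t^{m,n})+\sqrt{2\gamma}\,W_t^{m,n}\qquad(m\in\mathcal B_t).
\end{aligned}\tag{2}$$

Particles outside the batch do not move. We take $\vartheta_0$ deterministic and $Z_0$ square integrable, and write

$$p=\frac bM,\qquad r=\frac{\eta}{p\gamma},\qquad \nu=\frac{M-b}{b(M-1)}\le\frac1b\quad(\nu=0\text{ if }b=M).$$

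With $b=M$, exact gradients and $\eta=\gamma=h$, (2) is the scheme of WKA's Theorem 3.2. With $\eta=h$ and $\gamma=h/p$, so that $r=1$, it has the drifts of their subsampled Algorithm 1. Section 5.2 explains why the noise must differ from theirs.

## 3 ERROR BOUNDS FOR SUBSAMPLED IPLD

### 3.1 The main bound

**A1 (Lipschitz gradient).** Each $\nabla U_m$ is $L$-Lipschitz in $(\vartheta,z)$.

**A2 (Posteriors).** Each $f_m$ is finite and $f_\star=\inf f>-\infty$. For some $\lambda\in(0,L]$, every $\pi^m_\vartheta$ satisfies the log-Sobolev inequality (LSI)
$$2\lambda\,\mathrm{KL}(q\|\pi^m_\vartheta)\le\int|\nabla\log(q/\pi_\vartheta^m)|^2\,\mathrm dq .$$

**A3 (Noise).** At every $(m,\vartheta,z)$, the error $\xi=\hat\nabla U_m-\nabla U_m$ satisfies $\mathbb E\xi=0$, $\mathbb E|\xi_\vartheta|^2\le\sigma_\vartheta^2$ and $\mathbb E|\xi_z|^4\le\sigma_z^4$. If $b<M$, then also
$$\frac1M\sum_m|\nabla f_m-\nabla f|^2\le\varsigma^2+\beta|\nabla f|^2. \tag{3}$$

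The next assumption is used only for the last-iterate bound. It allows non-unique minimizers.

**A4 (Polyak–Łojasiewicz).** For some $\mu\in(0,L]$, $|\nabla f|^2\ge2\mu(f-f_\star)$.

Let $\kappa=L/\lambda$ and $\bar\eta=\eta/(1+\kappa^2r)$. Define

$$\mathcal E=\gamma^2(L^2d_z+\sigma_z^4)+\frac{\kappa d\,\eta}{\gamma bN}+\eta\Big(\frac{\sigma_\vartheta^2}{bN}+\nu\varsigma^2\Big),$$

$$\Delta_0=f(\vartheta_0)-f_\star+\frac{L}{MN}W_2^2(\mathrm{Law}(Z_0),\Pi_{\vartheta_0}).$$

The three terms of $\mathcal E$ come from discretization, particle fluctuations and subsampling, respectively.

**Theorem 3.1.** *Assume A1–A3, and let*
$$\eta\le p\gamma,\qquad L\gamma\le\frac c\kappa,\qquad L\eta\le\frac{c}{\kappa^2(1+\nu\beta)}. \tag{4}$$
*Then, for all $M,N,T\ge1$ and $b\in[M]$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla f(\vartheta_t)|^2\le C\,\frac{\Delta_0+\kappa\mathcal E}{\bar\eta T}+C\kappa^2L\,\mathcal E. \tag{5}$$
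*If A4 also holds, then*
$$\frac\mu2\,\mathbb E\,\mathrm{dist}(\vartheta_T,\arg\min f)^2\le\mathbb Ef(\vartheta_T)-f_\star\le C\Delta_0e^{-c\mu\bar\eta T}+C\kappa^2\frac L\mu\,\mathcal E. \tag{6}$$

Condition (4) allows every $r\le1$, so no separation of time scales is required.

*Proof (Sketch).* We couple the particles to an auxiliary cloud that takes exact proximal-sampler steps, and we filter the subsampling noise out of the parameters. We then study the free energy of this cloud conditionally on a Gaussian-blurred parameter.

A parameter update reveals information about the cloud, which raises the conditional free energy. When the blur has a suitably randomized variance, the dissipation of the same iteration absorbs this increase. A variance of order $\kappa r/(LMN)$ suffices, and it produces the middle term of $\mathcal E$. The full proof is in Appendices A and B.1. ∎

### 3.2 Consequences

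Under A1, A2 and A4, condition (3) is automatic if each $f_m$ is bounded below. Indeed, (8) below implies $|\nabla f_m|^2\le2L(f_m-\inf f_m)$. Hence (3) holds with $\beta=L/\mu$ and $\varsigma^2=2L(f_\star-M^{-1}\sum_m\inf f_m)$.

WKA assume A1 and that each $U_m$ is $\lambda$-strongly convex. The Bakry–Émery criterion then gives the LSI, and Prékopa's theorem makes each $f_m$ $\lambda$-strongly convex. So their hypotheses imply A2, (3) and A4 with $\mu=\lambda$, and (6) gives the following.

**Corollary 3.2.** *Under the hypotheses of WKA's Theorem 3.2, their full-batch scheme with $Lh\le c/\kappa^2$ satisfies*
$$\mathbb E|\vartheta_T-\vartheta_\star|^2\le\frac C\lambda\Big(\Delta_0e^{-c\lambda hT/\kappa^2}+\kappa^3L^2d_z\,h^2+\frac{\kappa^4d}{MN}\Big).$$

Taking $r<1$ removes the need for many particles.

**Corollary 3.3.** *Assume A1–A4, and regard their constants, the dimensions and $\Delta_0$ as fixed. With $N=b=1$, scheme (2) reaches $\mathbb E\,\mathrm{dist}(\vartheta_T,\arg\min f)^2\le\varepsilon^2$ using*
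$$O\big((\varepsilon^{-3}+M\varepsilon^{-1})\log(1/\varepsilon)\big)$$
*gradient estimates.*

*Proof.* Take $\gamma$ to be a small multiple of $\varepsilon$, and $\eta$ a small multiple of $\gamma\min(\varepsilon^2,1/M)$. Then (4) holds and $\mathcal E$ is at most a small multiple of $\varepsilon^2$. By (6), $T=O(\eta^{-1}\log(1/\varepsilon))$ suffices. ∎

For the same accuracy, WKA's bound requires $h\asymp\varepsilon^2$ and $N\asymp\varepsilon^{-2}$. That amounts to order $M\varepsilon^{-4}\log(1/\varepsilon)$ exact gradients, each involving all $K$ levels.

### 3.3 Sharpness

**Theorem 3.4.** *Fix any $M,N,b$, steps $\gamma\le1/2$ and $\eta\le p\gamma$, and levels $\sigma_\vartheta,\sigma_z,\varsigma\ge0$ with $\gamma\sigma_z^2\le1$. There are potentials with $d=d_z=1$ and $\frac13I\preceq\nabla^2U_m\preceq3I$, and estimators satisfying A3 with $\beta=0$, such that (2) started at the origin obeys*
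$$\limsup_{T\to\infty}\mathbb E|\vartheta_T-\vartheta_\star|^2\ge c\,\mathcal E .$$
*Here $\mathcal E$ is computed with $L=3$ and $\lambda=1/3$.*

*Proof (Sketch).* A trigonometric perturbation of a quadratic converts the variance error of the Euler step into a parameter bias of order $\gamma$. A Gaussian model accounts for the other terms. See Appendix B.2. ∎

## 4 RELATED WORK

**Interacting particle algorithms.** Kuntz et al. (2023) introduced particle gradient descent. Caprio et al. (2025) proved the $O(h^{1/2}+N^{-1/2})$ bound that WKA adapt, and Akyildiz et al. (2025) analysed a variant with parameter noise. Marks et al. (2025) obtained an $(MN)^{-1/2}$ term for such a variant in latent energy-based models. These bounds assume strong log-concavity and update every particle at every step. Sharrock and Akyildiz (2026) change the underlying geometry and obtain bounds with a similar error structure.

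**Stochastic approximation.** With $b=M$ and $N=1$, (2) is a constant-step form of the method of De Bortoli et al. (2021). Karimi et al. (2019) and Gruffaz et al. (2024) treat nonconvex objectives under regularity conditions on the Markov kernels. Updating only a batch of latent variables appears in Kuhn et al. (2020). Marion et al. (2025) analyse a single-loop method under an LSI at the level of laws, leaving aside the finite-particle error. We know of no earlier matching upper and lower bounds for the subsampled scheme.

**Sampling tools.** First-order Wasserstein bias for a fixed strongly log-concave target with a Lipschitz gradient is due to Pedrotti and Whalley (2026). Paulin and Whalley (2026a,b) treat stochastic gradients. Lemma A.1 is their Gaussian convolution inequality with a worse constant, and we follow them in coupling centred noises optimally.

We also use the proximal sampler (Lee et al., 2021; Chen et al., 2022). Steering an auxiliary process towards an algorithm is in the spirit of Altschuler and Chewi (2024). Auxiliary parameter sequences appear in Mania et al. (2017), and Neu et al. (2021) blur iterates to control mutual information.

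## 5 EXAMPLES

### 5.1 Neural networks

**Proposition 5.1.** *Consider the model (1).*

*(a) If the potential is convex in $(\vartheta,z)$ for every value of the data point, as WKA assume, then $g_\phi(z)$ is jointly affine in $(\phi,z)$.*

*(b) Suppose $g$ and all $\epsilon_{\cdot,k}$ are $C^2$ and bounded together with their first two derivatives, jointly in weights and input. Then A1–A3 hold for the one-level estimator, so (5) applies.*

*Proof.* (a) Replace $x^m$ by $sx$, divide by $|s|$, drop the term that is constant in $(\vartheta,z)$, and let $s\to\pm\infty$. It follows that $\langle x,g_\phi(z)\rangle$ is both convex and concave, for every $x$.

(b) The function $U_m-\bar\alpha_K|z|^2/2$ and its first two derivatives are bounded. This gives A1 and bounds $f_m$ and $\nabla f_m$, so (3) holds with $\beta=0$. The Holley–Stroock perturbation lemma gives a uniform LSI. The estimator's error is at most a constant times $1+|\epsilon|$, which gives the moment bounds. ∎

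For example, (b) covers any smooth network whose weights and inputs first pass through $\tanh$.

### 5.2 The noise scale

In WKA's Algorithm 1, batch particles take gradient steps of size $h/p$, and then every particle receives noise of variance $2hp$. The mean drift per step is $-h\nabla_zU_m$, so this noise corresponds to temperature $p$ instead of $1$.

**Proposition 5.2.** *There is a model with $d=d_z=1$ and $\frac12I\preceq\nabla^2U_m\preceq\frac32I$ with the following property. For all $N$, all $b\le M/2$ and all $h\le p/2$, WKA's Algorithm 1 with exact gradients, started at the origin, has $\limsup_T\mathbb E|\vartheta_T-\vartheta_\star|\ge1/300$.*

The proof is in Appendix B.2. The proposition concerns that pseudocode only, since WKA's experiments use a further modified algorithm.

## 6 DISCUSSION

Theorems 3.1 and 3.4 determine the worst-case long-run error of (2) for fixed dimensions and conditioning. The particle number enters only through $bN$, and the fluctuations of a small cloud can be offset by slowing the parameters.

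We have not optimized the dependence on $\kappa$, which can be exponentially large in Proposition 5.1(b). For strongly log-concave models, the bound of Caprio et al. (2025) has better dependence on $\kappa$, and its particle term involves $d_z/N$ where ours involves $d/(MN)$. Momentum, adaptive preconditioning and annealing are not covered.

# Supplementary Material

## A Derivations

### A.1 Normalization and standard facts

Multiplying $(\vartheta,z)$ by $\sqrt L$ replaces $(\eta,\gamma,\lambda,\mu)$ by $(L\eta,L\gamma,\lambda/L,\mu/L)$ and leaves $\mathcal E,\Delta_0,\kappa,r$ unchanged. In Appendices A and B.1 we therefore take $L=1$ and $\lambda=1/\kappa$. By (4), we may assume $\eta,\gamma\le1/4$.

Put $J=MN$ and $a=p\gamma$, so that $\eta=ra$. Index particles by $i=(m,n)$, and write $U_i=U_m$ and $\pi^i_\vartheta=\pi^m_\vartheta$. For a cloud $x=(x^i)$, let
$$\|x\|^2=\frac1J\sum_i|x^i|^2,\qquad\bar U(\vartheta,x)=\frac1J\sum_iU_i(\vartheta,x^i).$$
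Then $\log\Pi_\vartheta(x)=J(f(\vartheta)-\bar U(\vartheta,x))$, and $\nabla_\vartheta\bar U$ is 1-Lipschitz for the norm $(|\vartheta|^2+\|x\|^2)^{1/2}$.

The LSI tensorizes. It implies Gaussian tails, the Poincaré inequality with constant $\kappa$, and Talagrand's inequality $W_2^2\le2\kappa\,\mathrm{KL}$ (Bakry et al., 2014). With A1, it gives
$$\mathrm{KL}(\pi^m_{\vartheta'}\|\pi^m_\vartheta)\le\tfrac\kappa2|\vartheta-\vartheta'|^2,\qquad W_2(\pi^m_{\vartheta'},\pi^m_\vartheta)\le\kappa|\vartheta-\vartheta'|. \tag{7}$$

The Gaussian tails justify differentiating under the integral, so $\nabla f_m=\int\nabla_\vartheta U_m\,\mathrm d\pi_\vartheta^m$. By (7), $\nabla f$ is $2\kappa$-Lipschitz. Jensen's inequality bounds $f_m(\vartheta+y)-f_m(\vartheta)$ by $\int[U_m(\vartheta+y,\cdot)-U_m(\vartheta,\cdot)]\,\mathrm d\pi^m_\vartheta$. Hence
$$f_m(\vartheta+y)\le f_m(\vartheta)+\langle\nabla f_m(\vartheta),y\rangle+\tfrac12|y|^2, \tag{8}$$
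and likewise for $f$. In particular, $|\nabla f|^2\le2(f-f_\star)$. Integration by parts gives $\int|\nabla_zU_m|^2\,\mathrm d\pi^m_\vartheta\le d_z$.

We use two further published results.

**(H)** (Chen et al., 2022, forward step in the proof of Theorem 3.) Suppose $\pi$ satisfies the LSI with constant $\lambda'$, and let a subscript $s$ denote convolution with $\mathcal N(0,sI)$. Then $\pi_s$ satisfies the LSI with constant $\lambda'/(1+\lambda's)$, and $\mathrm{KL}(q_s\|\pi_s)\le\mathrm{KL}(q\|\pi)/(1+\lambda's)$.

**(S)** (Ledoux et al., 2015, Proposition 3.1.) Suppose $Y$ is centred and a matrix field $\mathsf T$ satisfies $\mathbb E[Y\varphi(Y)]=\mathbb E[\mathsf T(Y)\nabla\varphi(Y)]$ for all test functions $\varphi$. Then $W_2^2(\mathrm{Law}(Y),\mathcal N(0,I))\le\mathbb E\|\mathsf T(Y)-I\|_{\rm HS}^2$.

### A.2 Two couplings

**Lemma A.1.** *If $\xi$ is centred and independent of $W\sim\mathcal N(0,I)$, then $W_2^2(\mathrm{Law}(W+\xi),\mathcal N(0,I))\le13\,\mathbb E|\xi|^4$.*

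*Proof.* Let $\xi_1$ be $\xi\mathbf 1_{|\xi|\le1}$ minus its mean, and let $\xi_2$ be an independent copy of $\xi_1$. Then $|\xi_1|\le2$ and
$$\mathbb E|\xi-\xi_1|^2\le\mathbb E[|\xi|^2\mathbf 1_{|\xi|>1}]\le\mathbb E|\xi|^4 .$$
Since $e^x\le1+x+3.1x^2$ for $x\le4$,
$$\chi^2(\mathrm{Law}(W+\xi_1)\|\mathcal N(0,I))=\mathbb Ee^{\langle\xi_1,\xi_2\rangle}-1\le3.1\,\mathbb E|\xi|^4 .$$
Conclude with $W_2^2\le2\,\mathrm{KL}\le2\chi^2$ and the triangle inequality. ∎

For $V:\mathbb R^{d_z}\to\mathbb R$ with 1-Lipschitz gradient, define the Markov kernel
$$\mathsf R^V(y,\mathrm dx)\propto\exp\Big(-V(x)-\frac{|x-y|^2}{2\gamma}\Big)\mathrm dx .$$

**Lemma A.2.** *If $X\sim\mathsf R^V(y,\cdot)$, then $S=X+\gamma\nabla V(X)-y$ is centred and $W_2^2(\mathrm{Law}(S),\mathcal N(0,\gamma I))\le\gamma^3d_z$.*

*Proof.* Let $\Psi(x)=V(x)+|x-y|^2/(2\gamma)$, which is strongly convex. The vector $Y=S/\sqrt\gamma=\sqrt\gamma\,\nabla\Psi(X)$ is a bi-Lipschitz function of $X$. Integration by parts against $e^{-\Psi}$ gives $\mathbb EY=0$ and
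$$\mathbb E[Y\varphi(Y)]=\mathbb E[(I+\gamma\nabla^2V(X))\nabla\varphi(Y)].$$
The Hessian exists almost everywhere, and $\|\nabla^2V\|_{\rm HS}^2\le d_z$. Apply (S) and rescale. ∎

### A.3 The auxiliary system

Let $\mathcal H_t$ be generated by all randomness used before step $t$, including that of the auxiliary cloud constructed below.

**Filtered parameters.** Write the first line of (2) as
$$\vartheta_{t+1}=\vartheta_t-\eta\nabla_\vartheta\bar U(\vartheta_t,Z_t)-\eta e_t,\qquad\mathbb E[e_t|\mathcal H_t]=0.$$
Set $\zeta_0=0$ and
$$\zeta_{t+1}=(1-\eta)\zeta_t-\eta e_t,\qquad\bar\vartheta_t=\vartheta_t-\zeta_t,\qquad v_t=\nabla_\vartheta\bar U(\vartheta_t,Z_t)-\zeta_t .$$
Then $\bar\vartheta_{t+1}=\bar\vartheta_t-\eta v_t$. In particular, $\bar\vartheta_{t+1}$ is $\mathcal H_t$-measurable.

**Auxiliary cloud.** Let $X_0\sim\Pi_{\vartheta_0}$ be optimally coupled with $Z_0$. Given $X_t$, define
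$$\begin{aligned}
D_t^i&=Z_t^i-X_t^i-\gamma\nabla_zU_i(\bar\vartheta_t,X_t^i),\\
u_t^i&=D_t^i+\nabla_zU_i(\bar\vartheta_t,X_t^i)-\nabla_zU_i(\vartheta_t,Z_t^i).
\end{aligned}$$
For $i\notin\mathcal B_t\times[N]$, put $X_{t+1}^i=X_t^i$. Given $(\mathcal H_t,\mathcal B_t)$, the other particles move independently, with laws specified by
$$Y^i=X_t^i+\gamma u_t^i+\sqrt\gamma\,G^i,\qquad X_{t+1}^i\sim\mathsf R^{U_i(\bar\vartheta_{t+1},\cdot)}(Y^i,\cdot), \tag{9}$$
where $G^i\sim\mathcal N(0,I)$.

We now couple (9) with (2). The two effective noises are
$$\begin{aligned}
\Xi^i_X&=X_{t+1}^i+\gamma\nabla_zU_i(\bar\vartheta_{t+1},X_{t+1}^i)-X_t^i-\gamma u_t^i,\\
\Xi^i_Z&=\sqrt{2\gamma}\,W_t^i-\gamma\xi_z^i,
\end{aligned}$$
where $\xi^i_z$ is the error of the gradient estimate. Both are conditionally centred.

Lemma A.2, applied given $G^i$, puts the conditional law of $\Xi^i_X$ within squared $W_2$-distance $\gamma^3d_z$ of $\mathcal N(0,2\gamma I)$. Lemma A.1 gives the bound $6.5\gamma^3\sigma_z^4$ for $\Xi^i_Z$.

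Couple the two noises optimally, independently over $i$. The coupling can be chosen measurably (Villani, 2009, Corollary 5.22). It determines $X^i_{t+1}$, because $x\mapsto x+\gamma\nabla_zU_i(\bar\vartheta_{t+1},x)$ is a bijection. Substituting the definitions gives, for $i$ in the batch and $R^i=\Xi_Z^i-\Xi_X^i$,
$$D_{t+1}^i=(1-\gamma)D_t^i+R^i,\qquad\mathbb E[R^i|\mathcal H_t,\mathcal B_t]=0,\qquad\mathbb E[|R^i|^2|\mathcal H_t,\mathcal B_t]\le13\gamma\mathcal E. \tag{10}$$

**Blurred parameters.** Let $\tau_0=128\kappa r/J$. Since $r/J=\eta/(\gamma bN)$, we have $\tau_0d\le128\,\mathcal E$. Draw $\tau$ with density $2\tau/\tau_0^2$ on $(0,\tau_0)$ and $\Gamma\sim\mathcal N(0,I_d)$, independently of each other and of everything above. Set
$$\hat\vartheta_t=\bar\vartheta_t+\sqrt\tau\,\Gamma .$$

## B Proofs of Theoretical Results

### B.1 Proof of Theorem 3.1

We track the quantities
$$\mathcal A_t=\mathbb Ef(\hat\vartheta_t)-f_\star,\qquad\mathcal G_t=\mathbb E|\nabla f(\hat\vartheta_t)|^2,\qquad\mathcal K_t=\frac1J\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_t|\tau,\hat\vartheta_t)\,\big\|\,\Pi_{\hat\vartheta_t}\big),$$
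$$\mathcal D_t=\mathbb E\|D_t\|^2,\qquad\mathcal M_t=\mathbb E|\zeta_t|^2,\qquad\mathcal S_t=\mathbb E|v_t|^2,$$
and abbreviate
$$\mathcal Q_t=\mathcal M_t+\mathcal D_t+\kappa\gamma^2\mathcal K_t+\mathcal E .$$

By (7), (8) and the choice of $X_0$,
$$\mathcal A_0\le\Delta_0+64\mathcal E,\qquad\mathcal K_0\le64\kappa\mathcal E,\qquad\mathcal D_0\le2\Delta_0+2\mathcal E,\qquad\mathcal M_0=0. \tag{11}$$
All second moments are finite by induction. Lemmas B.3 and B.4 show inductively that $\mathcal K_t$ is finite too.

By Talagrand's inequality, there is a cloud $X_t^*$ with conditional law $\Pi_{\hat\vartheta_t}$ given $(\tau,\hat\vartheta_t)$ such that
$$\mathbb E\|X_t-X_t^*\|^2\le2\kappa\mathcal K_t. \tag{12}$$

**Lemma B.1 (Comparison).** *For any random $\vartheta'$ with $\mathbb E|\vartheta'-\bar\vartheta_t|^2\le\tau_0d$,*
$$\mathbb E\|Z_t-X_t\|^2+\mathbb E\|u_t\|^2+\mathbb E|\vartheta_t-\vartheta'|^2+\mathbb E|v_t-\nabla_\vartheta\bar U(\vartheta',X_t)|^2\le C\mathcal Q_t .$$

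*Proof.* Compare $(\bar\vartheta_t,X_t)$ with $(\hat\vartheta_t,X_t^*)$. This gives
$$\frac1J\sum_i\mathbb E|\nabla_zU_i(\bar\vartheta_t,X_t^i)|^2\le2d_z+2(\tau_0d+2\kappa\mathcal K_t).$$
The definition of $D_t$ now bounds $\mathbb E\|Z_t-X_t\|^2$ by $C\mathcal Q_t$. The other three bounds follow from A1 and $\vartheta_t-\bar\vartheta_t=\zeta_t$. ∎

**Lemma B.2 (Descent and tracking).**
$$\mathcal A_{t+1}-\mathcal A_t\le\eta\big[-\tfrac12\mathcal G_t+C\kappa\mathcal K_t+C\mathcal Q_t+\tfrac r2\mathcal S_t\big], \tag{13}$$
$$r(\mathcal D_{t+1}-\mathcal D_t)\le\eta\big[-\tfrac12\mathcal D_t+3\gamma^2r\mathcal S_t+C\mathcal E\big], \tag{14}$$
$$\mathcal M_{t+1}-\mathcal M_t\le\eta\big[-\mathcal M_t+C\mathcal E+C\eta(\mathcal Q_t+\kappa\mathcal K_t+\nu\beta\mathcal G_t)\big]. \tag{15}$$

*Proof.* Since $\hat\vartheta_{t+1}=\hat\vartheta_t-\eta v_t$, (8) gives
$$\mathcal A_{t+1}\le\mathcal A_t-\eta\,\mathbb E\langle\nabla f(\hat\vartheta_t),v_t\rangle+\tfrac12\eta^2\mathcal S_t .$$
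The vector $g^*=\nabla_\vartheta\bar U(\hat\vartheta_t,X_t^*)$ has conditional mean $\nabla f(\hat\vartheta_t)$. Hence the expected inner product is at least $\frac12\mathcal G_t-\frac12\mathbb E|v_t-g^*|^2$. Lemma B.1, (12) and $\eta\le r$ give (13).

Outside the batch, $|D_{t+1}^i-D_t^i|\le\gamma\eta|v_t|$. Combining this with (10) and Young's inequality,
$$\begin{aligned}
\mathcal D_{t+1}&\le p\big[(1-\gamma)\mathcal D_t+13\gamma\mathcal E\big]+(1-p)\big[(1+\tfrac a2)\mathcal D_t+\tfrac3a\gamma^2\eta^2\mathcal S_t\big]\\
&\le(1-\tfrac a2)\mathcal D_t+13a\mathcal E+3\gamma^2\eta r\,\mathcal S_t .
\end{aligned}$$
Multiplying by $r\le1$ gives (14).

Finally, $\mathcal M_{t+1}\le(1-\eta)\mathcal M_t+\eta^2\mathbb E|e_t|^2$. Let $g^m=N^{-1}\sum_n\nabla_\vartheta U_m(\vartheta_t,Z_t^{m,n})$, and define $g^{m*}$ in the same way from $(\hat\vartheta_t,X_t^*)$. The variance formula for sampling without replacement, together with the fact that the mean minimizes squared deviations, gives
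$$\mathbb E|e_t|^2\le\frac{\sigma_\vartheta^2}{bN}+\frac\nu M\sum_m\mathbb E|g^m-\nabla f(\hat\vartheta_t)|^2 .$$
Split each difference into three parts and average their mean squares over $m$.

- The part $g^m-g^{m*}$ contributes at most $C(\mathcal Q_t+\kappa\mathcal K_t)$, by Lemma B.1 and (12).
- The part $g^{m*}-\nabla f_m(\hat\vartheta_t)$ contributes at most $\kappa d/N$, by conditional independence and the Poincaré inequality.
- The part $\nabla f_m(\hat\vartheta_t)-\nabla f(\hat\vartheta_t)$ contributes at most $\varsigma^2+\beta\mathcal G_t$, by (3).

Since $\eta\nu\kappa d/N\le\gamma\mathcal E$, (15) follows. ∎

To control $\mathcal K_t$, we split an iteration in two. The intermediate quantity pairs the old cloud with the new parameter:
$$\mathcal K_t^+=\frac1J\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_t|\tau,\hat\vartheta_{t+1})\,\big\|\,\Pi_{\hat\vartheta_{t+1}}\big).$$

**Lemma B.3 (Parameter step).**
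$$\mathcal A_{t+1}+\mathcal K_t^+\le\mathcal A_t+\Big(1+\frac a{8\kappa}\Big)\mathcal K_t-\frac\eta2\mathcal S_t+Ca\mathcal Q_t .$$

*Proof.* Let $\delta=a/(32\kappa)$, so that $J\delta\tau_0=4\eta$. Write $\Gamma=\sqrt{1-\delta}\,\Gamma_1+\sqrt\delta\,\Gamma_2$ with independent standard Gaussians, and put $\vartheta^-=\bar\vartheta_t+\sqrt{(1-\delta)\tau}\,\Gamma_1$. Then
$$\hat\vartheta_t=\vartheta^-+\sqrt{\delta\tau}\,\Gamma_2,\qquad\hat\vartheta_{t+1}=\vartheta^--\eta v_t+\sqrt{\delta\tau}\,\Gamma_2 .$$
Define $\mathcal K^-$ like $\mathcal K_t$, with $\vartheta^-$ in place of $\hat\vartheta_t$.

By convexity of relative entropy, conditioning also on $\vartheta^-$ can only increase $\mathcal K_t^+$. Next, change the reference measure from $\Pi_{\hat\vartheta_{t+1}}$ to $\Pi_{\vartheta^-}$ using $\log\Pi_\vartheta=J(f-\bar U)$, and apply the chain rule. This gives
$$\begin{aligned}
\mathbb Ef(\hat\vartheta_{t+1})+\mathcal K_t^+\le{}&\mathbb Ef(\vartheta^-)+\mathcal K^-+\mathbb E\big[\bar U(\hat\vartheta_{t+1},X_t)-\bar U(\vartheta^-,X_t)\big]\\
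&+\frac1J\,\mathsf I(X_t;\hat\vartheta_{t+1}\,|\,\tau,\vartheta^-),
\end{aligned}$$
where $\mathsf I$ is conditional mutual information. We bound the four terms on the right.

*Objective.* The gradient $\nabla f$ is $2\kappa$-Lipschitz, and $\Gamma_2$ is independent of $(\tau,\vartheta^-)$. So
$$\mathbb Ef(\vartheta^-)\le\mathbb Ef(\hat\vartheta_t)+\kappa\delta\tau_0d\le\mathbb Ef(\hat\vartheta_t)+4a\mathcal E .$$

*Entropy.* Let $k(s)\ge0$ be the value of $\mathcal K_t$ when the blur variance is fixed at $s$. A change of variables gives
$$\mathcal K^-=\int_0^{\tau_0}k((1-\delta)s)\frac{2s}{\tau_0^2}\,\mathrm ds\le\frac{\mathcal K_t}{(1-\delta)^2}\le\Big(1+\frac a{8\kappa}\Big)\mathcal K_t .$$
This step is the reason for randomizing the variance.

*Energy.* By A1, Lemma B.1 with $\vartheta'=\vartheta^-$, Young's inequality and $\eta\le1/4$, the third term is at most
$$-\eta\,\mathbb E\langle\nabla_\vartheta\bar U(\vartheta^-,X_t),v_t\rangle+\tfrac12(\eta^2\mathcal S_t+\delta\tau_0d)\le-\tfrac34\eta\mathcal S_t+C\eta\mathcal Q_t+2a\mathcal E .$$

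*Information.* Given $(\tau,\vartheta^-,X_t,v_t)$, the law of $\hat\vartheta_{t+1}$ is $\mathcal N(\vartheta^--\eta v_t,\delta\tau I)$. The mutual information is at most the expected relative entropy of this law with respect to $\mathcal N(\vartheta^-,\delta\tau I)$. Since $\tau$ is independent of $v_t$ and $\mathbb E[1/\tau]=2/\tau_0$, the fourth term is at most
$$\frac1J\,\mathbb E\,\frac{\eta^2|v_t|^2}{2\delta\tau}=\frac{\eta^2\mathcal S_t}{J\delta\tau_0}=\frac\eta4\mathcal S_t .$$

Add the four bounds and use $\eta\le a$. ∎

**Lemma B.4 (Particle step).**
$$\mathcal K_{t+1}\le\Big(1-\frac a{4\kappa}\Big)\mathcal K_t^++Ca\mathcal Q_t .$$

*Proof.* Let $O=(\tau,\hat\vartheta_{t+1})$. The batch is independent of $(\mathcal H_t,O)$. Fix its value and let $\mathcal I=\mathcal B_t\times[N]$. Until (16), all laws and expectations are conditional on $(O,X_t^{\mathcal I^c})$. Put
$$\pi=\bigotimes_{i\in\mathcal I}\pi^i_{\hat\vartheta_{t+1}},\qquad k_{\mathcal I}=\mathrm{KL}(\mathrm{Law}(X_t^{\mathcal I})\|\pi).$$

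Split the Gaussian in (9) into two independent parts, each of variance $\gamma/2$. Let $Y'$ be $X_t^{\mathcal I}+\gamma u_t^{\mathcal I}$ plus the first part. The chain rule, convexity and data processing give
$$\mathrm{KL}(\mathrm{Law}(Y')\|\pi_{\gamma/2})\le k_{\mathcal I}+\gamma\,\mathbb E|u_t^{\mathcal I}|^2 .$$
By (H), adding the second part changes the reference to $\pi_\gamma$ and multiplies this bound by
$$\frac{1+\lambda\gamma/2}{1+\lambda\gamma}\le1-\frac\gamma{4\kappa}.$$

By Bayes' rule, the product of the kernels $\mathsf R^{U_i(\hat\vartheta_{t+1},\cdot)}$ maps $\pi_\gamma$ to $\pi$. The move (9) uses $\bar\vartheta_{t+1}$ instead. Each measure $\mathsf R^V(y,\cdot)$ is $(\gamma^{-1}-1)$-strongly log-concave, so its LSI and A1 give
$$\mathrm{KL}\big(\mathsf R^{U_i(\bar\vartheta_{t+1},\cdot)}(y,\cdot)\,\big\|\,\mathsf R^{U_i(\hat\vartheta_{t+1},\cdot)}(y,\cdot)\big)\le\gamma|\bar\vartheta_{t+1}-\hat\vartheta_{t+1}|^2=\gamma\tau|\Gamma|^2 .$$
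A second use of the chain rule, convexity and data processing yields
$$\mathrm{KL}(\mathrm{Law}(X_{t+1}^{\mathcal I})\|\pi)\le\Big(1-\frac\gamma{4\kappa}\Big)k_{\mathcal I}+\gamma\,\mathbb E|u_t^{\mathcal I}|^2+\gamma|\mathcal I|\,\mathbb E[\tau|\Gamma|^2]. \tag{16}$$

Now add the relative entropy of the unchanged block $X_t^{\mathcal I^c}$ given $O$. Take expectations and average over batches. The law of $X_{t+1}$ given $O$ is the mixture over batches, so convexity gives
$$\mathcal K_{t+1}\le\mathcal K_t^+-\frac{\gamma}{4\kappa J}\,\mathbb Ek_{\mathcal I}+a\big(\mathbb E\|u_t\|^2+\tau_0d\big).$$

To bound $\mathbb Ek_{\mathcal I}$ from below, order the particles and set
$$k_i=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_t^i|O,X_t^{<i})\,\big\|\,\pi^i_{\hat\vartheta_{t+1}}\big),\qquad\text{so that}\quad\sum_ik_i=J\mathcal K_t^+ .$$
In the chain-rule expansion of $k_{\mathcal I}$, particle $i$ is conditioned on a superset of $X_t^{<i}$. For a fixed batch, the mean of $k_{\mathcal I}$ is therefore at least $\sum_{i\in\mathcal I}k_i$. Each $i$ lies in $\mathcal I$ with probability $p$, so $\mathbb Ek_{\mathcal I}\ge pJ\mathcal K_t^+$. Lemma B.1 completes the proof. ∎

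**Completing the proof.** Let $\mathcal F_t=\mathcal A_t+(1+\frac a{4\kappa})\mathcal K_t$. Multiply Lemma B.4 by $1+\frac a{4\kappa}$ and insert Lemma B.3. Since $ra=\eta$,
$$r(\mathcal F_{t+1}-\mathcal F_t)\le\eta\big[-\tfrac1{8\kappa}\mathcal K_t-\tfrac r2\mathcal S_t+C\mathcal Q_t\big]. \tag{17}$$

Let $C_0\ge1$ be a universal constant valid in (13)–(15) and (17). Put $w=16C_0\kappa^2$, $w'=12C_0w$ and
$$\mathcal V_t=\mathcal A_t+wr\mathcal F_t+w'(r\mathcal D_t+\mathcal M_t).$$
For small enough $c$, (4) gives $w'\gamma^2\le1$ and $4C_0w'\eta(1+\nu\beta)\le1$.

Add (13), $w$ times (17), and $w'$ times (14) and (15). After dividing by $\eta$, the coefficients satisfy these bounds:

| Term | Coefficient at most |
|---|---|
| $\mathcal G_t$ | $-1/4$ |
| $\mathcal S_t$ | $r(1/2-w/2+3)\le0$ |
| $\mathcal K_t$ | $-C_0\kappa+\kappa/4$ |
| $\mathcal D_t$, $\mathcal M_t$ | $-w'/2$ |
| $\mathcal Q_t$ | $C_0+C_0w+1/4\le w'/4$ |
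| $\mathcal E$ | $2C_0w'$ |

Expanding $\mathcal Q_t$ adds at most $\kappa/4$ to the coefficient of $\mathcal K_t$. Therefore
$$\mathcal V_{t+1}\le\mathcal V_t-\eta\Big[\frac14\mathcal G_t+\frac w{32\kappa}\mathcal K_t+\frac{w'}4(\mathcal D_t+\mathcal M_t)\Big]+C\kappa^2\eta\,\mathcal E. \tag{18}$$
By (11), $\mathcal V_0\le C(1+wr)(\Delta_0+\kappa\mathcal E)$.

*Proof of (5).* We have $\mathbb E|\vartheta_t-\hat\vartheta_t|^2\le\mathcal M_t+\tau_0d$, so
$$\mathbb E|\nabla f(\vartheta_t)|^2\le2\mathcal G_t+8\kappa^2(\mathcal M_t+\tau_0d).$$
This is at most eight times the bracket in (18), plus $C\kappa^2\mathcal E$. Sum (18) over $t<T$ and use $\mathcal V_T\ge0$.

*Proof of (6).* A4 gives $\mathcal G_t\ge2\mu\mathcal A_t$. Also,
$$\mathcal V_t\le(1+wr)\mathcal A_t+2wr\mathcal K_t+w'(\mathcal D_t+\mathcal M_t).$$
Comparing term by term shows that the bracket in (18) is at least $\mu\mathcal V_t/(4(1+wr))$. Iterating,
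$$\frac{\mathcal V_T}{1+wr}\le C(\Delta_0+\kappa\mathcal E)e^{-c\mu\bar\eta T}+\frac{C\kappa^2}{\mu}\mathcal E .$$
By (8) and $|\nabla f|^2\le2(f-f_\star)$,
$$\mathbb Ef(\vartheta_T)-f_\star\le2\mathcal A_T+\mathcal M_T+\tau_0d\le\frac{2\mathcal V_T}{1+wr}+128\,\mathcal E,$$
where the last step uses $w'\ge1+wr$. This proves the second inequality in (6). The first is the quadratic growth property $f-f_\star\ge\frac\mu2\mathrm{dist}(\cdot,\arg\min f)^2$, which follows from A4 (Karimi et al., 2016, Theorem 2 and its proof). ∎

### B.2 Proofs of Theorem 3.4 and Proposition 5.2

**A model that detects the particles' variance.** For every $m$, let
$$U_m(\vartheta,z)=\tfrac12\vartheta^2+\tfrac12z^2+\tfrac18\sin\vartheta\,(\cos z-e^{-1/2}). \tag{19}$$
Then $\frac12I\preceq\nabla^2U_m\preceq\frac32I$. Since $\pi^m_0=\mathcal N(0,1)$, we have $f'(0)=0$, so $\vartheta_\star=0$.

Let $Z_t^\circ$ follow the same particle updates as $Z_t$, with the same start, batches and noises, but with the parameter frozen at $0$. All its particles have the same law.

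**Lemma B.5.** *Run either (2) or WKA's Algorithm 1 on (19) from the origin, with $\gamma\le1/2$ and state-independent gradient noise. Suppose that, for all large $t$, the numbers $\mathbb E\cos Z_t^{\circ,i}-e^{-1/2}$ have one sign and modulus at least $\delta_0$. Then $\limsup_t\mathbb E|\vartheta_t|\ge\delta_0/16$.*

*Proof.* We may assume that $\Lambda=\limsup_t\mathbb E|\vartheta_t|$ is finite. The noises cancel in $Z_t^i-Z_t^{\circ,i}$, so
$$\mathbb E|Z_{t+1}^i-Z_{t+1}^{\circ,i}|\le(1-p\gamma)\,\mathbb E|Z_t^i-Z_t^{\circ,i}|+\tfrac{p\gamma}8\,\mathbb E|\vartheta_t| .$$
Hence $\limsup_t\mathbb E|Z_t^i-Z_t^{\circ,i}|\le\Lambda/8$. Since $\nabla U_m$ is $\frac32$-Lipschitz,
$$\limsup_t\Big|\mathbb E\,\partial_\vartheta\bar U(\vartheta_t,Z_t)-\tfrac18\big(\mathbb E\cos Z_t^{\circ,i}-e^{-1/2}\big)\Big|\le2\Lambda .$$
On the other hand, $\mathbb E\,\partial_\vartheta\bar U(\vartheta_t,Z_t)=(\mathbb E\vartheta_t-\mathbb E\vartheta_{t+1})/\eta$, and the time averages of this sequence tend to zero. Thus $\delta_0/8\le2\Lambda$. ∎

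**Proof of Proposition 5.2.** With $\gamma=h/p$, the frozen particles satisfy
$$\mathbb E(Z_{t+1}^{\circ,i})^2=\big(1-p\gamma(2-\gamma)\big)\,\mathbb E(Z_t^{\circ,i})^2+2p^2\gamma .$$
Their second moment therefore never exceeds $2p/(2-\gamma)\le2/3$. Since $\cos z\ge1-z^2/2$, we get $\mathbb E\cos Z_t^{\circ,i}\ge2/3>e^{-1/2}+0.06$. Apply Lemma B.5. ∎

**Proof of Theorem 3.4.** It suffices to give one model for the first term of $\mathcal E$ and another for the sum of the remaining terms.

*The first term.* Use (19), and add $\mathcal N(0,s^2)$ noise to the $z$-gradient, with $3s^4=\sigma_z^4$. Given the batches, $Z_t^{\circ,i}$ is a centred Gaussian. Its variance converges almost surely to $v=(2+\gamma s^2)/(2-\gamma)$, and
$$\tfrac12\gamma(1+s^2)\le v-1\le1 .$$
Hence $\mathbb E\cos Z_t^{\circ,i}\to e^{-v/2}\le e^{-1/2}-c\gamma(1+s^2)$. Lemma B.5 gives $\limsup_t\mathbb E\vartheta_t^2\ge c\gamma^2(1+\sigma_z^4)$.

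*The remaining terms.* Take
$$U_m=\tfrac12\vartheta^2+\tfrac12(z-\vartheta)^2+y_m\vartheta,\qquad\sum_my_m=0,\qquad\frac1M\sum_my_m^2=\varsigma^2,$$
with $y_1=0$ if $M=1$. Add $\mathcal N(0,\sigma_\vartheta^2)$ noise to the $\vartheta$-gradient. The Hessian has eigenvalues $(3\pm\sqrt5)/2$. Moreover $f_m'=\vartheta+y_m$, so (3) holds and $\vartheta_\star=0$.

Let $\bar z_t$ be the mean of all particles, and set $P_t=\vartheta_t+r\bar z_t$. The batch mean of the particles cancels in the update of $P_t$. What remains is $P_{t+1}=P_t-\eta\vartheta_t$ plus an independent centred variable of variance $\eta\mathcal E'$, where
$$\mathcal E'=\frac{2\eta}{\gamma bN}+\eta\Big(\frac{\sigma_\vartheta^2}{bN}+\nu\varsigma^2\Big).$$
Expanding squares and dropping nonnegative terms,
$$\begin{aligned}
\mathbb EP_{t+1}^2&\ge\mathbb EP_t^2-2\eta\,\mathbb E[\vartheta_t^2+r\vartheta_t\bar z_t]+\eta\mathcal E',\\
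\mathbb E\vartheta_{t+1}^2&\ge\mathbb E\vartheta_t^2-2\eta\,\mathbb E[2\vartheta_t^2-\vartheta_t\bar z_t].
\end{aligned}$$
The cross terms cancel in $H_t=\mathbb E[P_t^2+r\vartheta_t^2]$. Since $r\le1$,
$$H_{t+1}\ge H_t-6\eta\,\mathbb E\vartheta_t^2+\eta\mathcal E' .$$

If $\mathbb E\vartheta_t^2$ is unbounded, there is nothing to prove. Otherwise the particle update keeps $\mathbb E(Z_t^i)^2$ bounded, so $H_t$ is bounded. Averaging the last inequality over time gives $\limsup_t\mathbb E\vartheta_t^2\ge\mathcal E'/6$. ∎
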